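\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.25in,right=1.25in,top=1in]{geometry}

\theoremstyle{plain}
\newtheorem*{mainthm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\tG}{\widetilde{\V{G}}}
\newcommand{\tphi}{\widetilde{\V{\phi}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title[An elementary proof for Christoffel Least Squares]{An elementary proof of stability and accuracy for Christoffel function weighted least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Narayan, Jakeman, and Zhou on the stability and accuracy of the Christoffel Least Squares algorithm. The standard proof relies on the matrix Chernoff inequality, and through it on Lieb's concavity theorem or the Golden--Thompson inequality. Our proof uses instead a scalar differential inequality, $F''\le F'$, which follows from the product rule and Chebyshev's sum inequality. The error bound is slightly stronger than the original one, and the same argument covers bounded and unbounded domains.
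\end{abstract}

\maketitle

\section{Introduction and main results}

Suppose that a function $f$ on $D\subset\R^d$ is to be approximated, from point values, by an element of an $N$-dimensional polynomial space $P$. The error is measured in $L^2_w$, where $w$ is a probability density. This task arises when one builds surrogates for parametric models, and a least-squares fit at $S$ random points is a direct way to carry it out. The number of points needed is governed by
\[
  K(z)=\sum_{n=1}^N\phi_n^2(z),
\]
where the $\phi_n$ are a $w$-orthonormal basis of $P$. Cohen, Davenport, and Leviatan \cite{CDL} showed that iid samples from $w$ suffice once $S/\log S$ exceeds a multiple of $\sup K$, a number that can be far larger than $N$.

The Christoffel Least Squares (CLS) algorithm of Narayan, Jakeman, and Zhou \cite{NJZ} avoids this supremum. It draws the points from the equilibrium density $v$ of $D$ and gives a point $z$ the weight $N/K(z)$. The matrix $\V G$ of the normal equations then has mean $\V R$, the Gramian of the $\phi_n$ for the weight $\tw=Nv/K$. Write $\Pi$ and $\tPi$ for the orthogonal projectors onto $P$ in $L^2_w$ and $L^2_{\tw}$. The main theorem of \cite{NJZ} controls the CLS estimator $\tPi^Sf$ through the smallest eigenvalue of $\V R$, its condition number $\kappa(\V R)$, and the discrepancy
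\[
  d(f)=\|\tPi f-\Pi f\|_w .
\]

The difficult step is to show that $\V G$ is close to $\V R$. In \cite{NJZ}, as in later treatments of weighted least squares \cite{CM,Adcock}, this step is delegated to the matrix Chernoff inequality. That inequality is in turn derived from Lieb's concavity theorem \cite{Tropp} or from the Golden--Thompson inequality \cite{AW}. We show that neither is needed. One sample changes $\V G$ by a matrix of rank one, and in a rank-one direction the derivatives of a trace factor into scalars. For symmetric $\V B$ and $|\V u|\le1$, this gives
\[
  F''\le F',\qquad\text{where } F(t)=\tr\exp(\V B+t\V u\V u^T).
\]
Integrating this inequality produces exactly the factor $e^t-1$ of the scalar Chernoff argument, for both signs of $t$. We obtain the following result, which summarizes Theorems \ref{thm:stability} and \ref{thm:accuracy}.

\begin{mainthm}
Let $r>0$ and $S\ge2$, and assume that
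\[
  \frac{S}{N\log S}\ge 10\,\frac{1+r}{\lambda_{\min}(\V R)} .
\]
Then $\frac12\V R\preceq\V G\preceq\frac32\V R$ with probability at least $1-2S^{-r}$. Moreover, if $|f|\le L$, then
\begin{equation}\label{eq:main}
  \E\|f-T_L(\tPi^Sf)\|_w^2\le\|f-\Pi f\|_w^2+\frac{\varepsilon(S)}{\lambda_{\min}(\V R)}\|f-\Pi f\|_{\tw}^2+\frac{4L^2}{S^r}+4\kappa(\V R)\,d^2(f),
\end{equation}
where $T_L(x)=\operatorname{sgn}(x)\min\{|x|,L\}$ and $\varepsilon(S)=\frac{2-2\log2}{(1+r)\log S}$.
\end{mainthm}

This contains the main theorem of \cite{NJZ}. There the constant $10$ is an unspecified absolute constant, and the last two terms of \eqref{eq:main} are the larger quantities $8L^2/S^r$ and $4\kappa^2(\V R)d^2(f)$. The proof is in Section \ref{sec:proofs}. It uses the notation of Section \ref{sec:setup} and no result from the literature. Section \ref{sec:background} says which ideas are borrowed, and Section \ref{sec:example} shows that an explicit constant in the detailed stability statement of \cite{NJZ} has to be corrected.

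Although the main theorem of \cite{NJZ} is stated for compact $D$, we never use compactness, so the unbounded case needs no separate argument.

\section{Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order.

\subsection{Christoffel Least Squares}

Let $\V\phi=(\phi_1,\dots,\phi_N)^T$, so that $K=|\V\phi|^2$. Let $z_1,\dots,z_S$, with $S\ge2$, be iid samples from a probability measure $\mu$ on $D$, and set
\[
  \|h\|_{\tw}^2=\int_D h^2\,\frac NK\,d\mu,\qquad
  \V R=\int_D\V\phi\V\phi^T\frac NK\,d\mu,\qquad
  \V G=\frac1S\sum_{s=1}^S\frac{N}{K(z_s)}\V\phi(z_s)\V\phi(z_s)^T .
\]
In the CLS algorithm $\mu$ is the equilibrium measure. We require only that $K>0$ $\mu$-almost everywhere and that $\V R$ be positive definite. Both conditions hold whenever $\mu$ has a density $v$, as is assumed in \cite{NJZ}, because a nonzero polynomial vanishes only on a Lebesgue null set. The estimator is
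\[
  \tPi^Sf=\argmin_{p\in P}\sum_{s=1}^S\frac{N}{K(z_s)}\,|f(z_s)-p(z_s)|^2 ,
\]
where we take the minimizer of least $L^2_w$ norm if $\V G$ is singular. If $\V G$ is invertible, then $\tPi^S$ is linear and fixes every element of $P$. We assume $f\in L^2_{\tw}$, so that $\tPi f$ is defined. (Otherwise the second term on the right of \eqref{eq:main} is infinite.)

Put $\lambda=\lambda_{\min}(\V R)$. Since $\tr\V R=N$, we have $\lambda\le1$. A polynomial $p=\V b^T\V\phi$ has $\|p\|_w^2=|\V b|^2$ and $\|p\|_{\tw}^2=\V b^T\V R\V b$, so
\begin{equation}\label{eq:norms}
  \lambda\|p\|_w^2\le\|p\|_{\tw}^2\le\lambda_{\max}(\V R)\|p\|_w^2,\qquad p\in P .
\end{equation}

\subsection{Normalization}

We work in the basis $\tphi=\V R^{-1/2}\V\phi$. It is orthonormal in $L^2_{\tw}$ and satisfies $|\tphi|^2\le K/\lambda$. In this basis the normal equations have the matrix $\tG=\V R^{-1/2}\V G\V R^{-1/2}$. With
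\[
  m=\frac{S\lambda}{N},\qquad \V u_s=\sqrt{\frac{\lambda}{K(z_s)}}\;\tphi(z_s),
\]
the definitions give
\begin{equation}\label{eq:u}
  |\V u_s|\le1,\qquad \E\,\V u_s\V u_s^T=\frac mS\,\V I,\qquad \sum_{s=1}^S\V u_s\V u_s^T=m\tG .
\end{equation}

\subsection{The sampling criterion}

For $r>0$ and $\gamma>0$ we consider the condition
\begin{equation}\label{eq:criterion}
  \frac{S}{N\log S}\ge\frac{1+r}{\gamma\,\lambda},\qquad\text{that is,}\qquad \gamma m\ge(1+r)\log S .
\end{equation}
If $\gamma\le\frac12$, it implies $S/N\ge m\ge2\log2>1$, and hence
\begin{equation}\label{eq:small}
  Ne^{-\gamma m}\le NS^{-1-r}\le S^{-r}.
\end{equation}
The values of $\gamma$ will come from the Chernoff exponent
\[
  c(x)=(1+x)\log(1+x)-x,\qquad x>-1 .
\]
Since $c(0)=c'(0)=0$ and $c''(x)=1/(1+x)$, we have $0<c(\delta)<\delta^2/2<c(-\delta)$ for $0<\delta<1$.

\section{Background}\label{sec:background}

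This section is for comparison and attribution only. The proofs do not depend on it.

\subsection{Least squares stability and convergence}

The main theorem of \cite{NJZ} is made quantitative in two statements there. The error bound is \cite[Theorem 5.2]{NJZ}. Its hypothesis, with the value $\delta=\frac12$ fixed in its proof, is \eqref{eq:criterion} with $\gamma=c(-\frac12)$. Our Theorem \ref{thm:accuracy} has the same hypothesis and the same $\varepsilon(S)$. We pass from stability to accuracy by the method of \cite{CDL}, which \cite{NJZ} also follows. Using the basis $\tphi$ in this step turns the bias estimate into Parseval's identity and saves a factor $\kappa(\V R)$.

The stability statement \cite[Theorem 5.1]{NJZ} asserts that $\|\V G-\V R\|\le\delta\|\V R\|$ with probability at least $1-2S^{-r}$ under \eqref{eq:criterion} with $\gamma=c(-\delta)$. This constant comes from the original version of \cite{CDL} and is valid for the lower tail only. The authors of \cite{CDL} have since replaced it by $c(\delta)$, which is the constant in our Theorem \ref{thm:stability}. In the main theorem of \cite{NJZ}, the correction affects only the value of the absolute constant.

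\subsection{Trace inequalities}

The idea of bounding the expected trace of an exponential one summand at a time is due to Ahlswede and Winter \cite{AW}, and we keep it. They justify each step by the Golden--Thompson inequality $\tr e^{\V A+\V B}\le\tr(e^{\V A}e^{\V B})$. The classical proofs of that inequality combine a trace inequality for long matrix products with the Lie product formula \cite{FT}. Tropp \cite{Tropp} uses Lieb's theorem instead and obtains more general results. Mackey, Jordan, Chen, Farrell, and Tropp \cite{MJCFT} avoid both tools through a differential inequality for the expected trace. Their argument needs exchangeable pairs and a mean value trace inequality, and it leads to exponents of Hoeffding and Bernstein type rather than to $c(x)$.

The statement of Lemma \ref{lem:rankone} below is a known consequence of the Golden--Thompson inequality. The estimate $F''\le F'$ is a rank-one instance of the known bound
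\[
  \frac{d^2}{dt^2}\tr e^{\V B+t\V X}\le\tr\big(\V X^2e^{\V B+t\V X}\big)
\]
for the Duhamel two-point function \cite{DLS}, and Nesterov \cite{Nesterov} obtains related second-derivative bounds from power series. What we add is the observation that the rank-one instance is a scalar fact, and that integrating it already gives the Chernoff exponent without loss. We do not know of an earlier proof along these lines.

\section{Analysis of the Christoffel Least Squares algorithm}\label{sec:proofs}

\subsection{The effect of one sample}

\begin{lemma}\label{lem:rankone}
If $\V B$ is a real symmetric matrix, $|\V u|\le1$, and $t\in\R$, then
\[
  \tr e^{\V B+t\V u\V u^T}\le\tr e^{\V B}+(e^t-1)\,\V u^Te^{\V B}\V u .
\]
\end{lemma}

\begin{proof}
Adding a multiple of $\V I$ to $\V B$ multiplies both sides by the same positive number. We may therefore assume that $\V H=\V B+\tau\V u\V u^T$ is positive semidefinite for all $|\tau|\le|t|$.

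Let $a_j=\V u^T\V H^j\V u$. Diagonalizing $\V H$ gives $a_j=\sum_ip_ih_i^j$ with $h_i\ge0$, $p_i\ge0$, and $a_0=|\V u|^2\le1$. Hence, as in Chebyshev's sum inequality,
\[
  a_{j+k}-a_ja_k\ \ge\ a_0a_{j+k}-a_ja_k=\frac12\sum_{i,l}p_ip_l\,(h_i^j-h_l^j)(h_i^k-h_l^k)\ \ge\ 0 .
\]
Differentiation in $\tau$ by the product rule gives $(\V H^n)'=\sum_{j+k=n-1}\V H^j\V u\V u^T\V H^k$, and so
\[
  (\tr\V H^n)'=n\,a_{n-1},\qquad a_n'=\sum_{j+k=n-1}a_ja_k\le n\,a_{n-1}.
\]
Divide by $n!$ and sum over $n$; all the series converge uniformly for bounded $\tau$. For $F(\tau)=\tr e^{\V H}$ we obtain
\[
  F'=\sum_{n\ge0}\frac{a_n}{n!}=\V u^Te^{\V H}\V u,\qquad F''\le F' .
\]
Thus $e^{-\tau}F'(\tau)$ is nonincreasing, and $F'(\tau)-e^\tau F'(0)$ is nonpositive for $\tau\ge0$ and nonnegative for $\tau\le0$. For either sign of $t$, its integral from $0$ to $t$ is at most zero. That is, $F(t)-F(0)\le(e^t-1)F'(0)$.
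\end{proof}

\subsection{CLS for bounded domains}

We first prove stability, treating the two tails together.

\begin{theorem}\label{thm:stability}
For $0<\delta<1$,
\begin{equation}\label{eq:tails}
  \Pr\big[\lambda_{\min}(\tG)\le1-\delta\big]\le Ne^{-m\,c(-\delta)},\qquad
  \Pr\big[\lambda_{\max}(\tG)\ge1+\delta\big]\le Ne^{-m\,c(\delta)} .
\end{equation}
If \eqref{eq:criterion} holds with $\gamma=c(\delta)$, then with probability at least $1-2S^{-r}$,
\[
  (1-\delta)\V R\preceq\V G\preceq(1+\delta)\V R,\qquad\text{and in particular}\qquad\|\V G-\V R\|\le\delta\|\V R\| .
\]
\end{theorem}

\begin{proof}
Let $x=\pm\delta$, $t=\log(1+x)$, and $\V B_s=t\sum_{i\le s}\V u_i\V u_i^T$, with $\V B_0=\V 0$. The vector $\V u_s$ is independent of $\V B_{s-1}$, so Lemma \ref{lem:rankone} and \eqref{eq:u} give
\[
  \E\tr e^{\V B_s}\le\Big(1+\frac{xm}{S}\Big)\E\tr e^{\V B_{s-1}}\le e^{xm/S}\,\E\tr e^{\V B_{s-1}} .
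\]
Since $\V B_S=tm\tG$, it follows that $\E\tr e^{tm\tG}\le Ne^{xm}$. On the event in \eqref{eq:tails} that corresponds to the sign of $x$, the matrix $tm\tG$ has an eigenvalue at least $tm(1+x)$, and so $\tr e^{tm\tG}\ge e^{tm(1+x)}$. By Markov's inequality, this event has probability at most
\[
  Ne^{xm-tm(1+x)}=Ne^{-m\,c(x)} .
\]
This proves \eqref{eq:tails}. If \eqref{eq:criterion} holds with $\gamma=c(\delta)$, both bounds are at most $S^{-r}$, by \eqref{eq:small} and $c(\delta)<c(-\delta)$. Outside the two events we have $(1-\delta)\V I\preceq\tG\preceq(1+\delta)\V I$, and we multiply on the left and right by $\V R^{1/2}$.
\end{proof}

Accuracy requires only the lower tail.

\begin{theorem}\label{thm:accuracy}
If $|f|\le L$ and \eqref{eq:criterion} holds with $\gamma=c(-\frac12)=\frac{1-\log2}{2}$, then the error bound \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Let $\Omega$ be the event $\tG\succeq\frac12\V I$. By \eqref{eq:tails} and \eqref{eq:small}, it fails with probability at most $S^{-r}$. Put $g=f-\Pi f$. On $\Omega$ we have $f-\tPi^Sf=g-\tPi^Sg$, where $g$ is $w$-orthogonal to $\tPi^Sg\in P$. Truncation does not increase the pointwise error, and the truncated error never exceeds $2L$. Therefore
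\begin{equation}\label{eq:split}
  \E\|f-T_L(\tPi^Sf)\|_w^2\le\|g\|_w^2+\E\big[\mathbf 1_\Omega\|\tPi^Sg\|_w^2\big]+\frac{4L^2}{S^r}.
\end{equation}
On $\Omega$, the normal equations show that $\tPi^Sg$ has the coefficient vector $\tG^{-1}\V y$ in the basis $\tphi$, where
\[
  \V y=\frac1S\sum_{s=1}^S\V\xi_s,\qquad \V\xi_s=\frac{N}{K(z_s)}\,g(z_s)\,\tphi(z_s).
\]
By \eqref{eq:norms}, we then have $\|\tPi^Sg\|_w^2\le|\tG^{-1}\V y|^2/\lambda\le4|\V y|^2/\lambda$.

The $\V\xi_s$ are iid, and their mean is the coefficient vector of $\tPi g$. Also $\E|\V\xi_1|^2\le(N/\lambda)\|g\|_{\tw}^2$, because $|\tphi|^2\le K/\lambda$. Using $\tPi g=\tPi f-\Pi f$ and \eqref{eq:norms}, we get
\[
  \E|\V y|^2\le|\E\V\xi_1|^2+\frac{\E|\V\xi_1|^2}{S}
  \le\|\tPi g\|_{\tw}^2+\frac{\|g\|_{\tw}^2}{m}
  \le\lambda_{\max}(\V R)\,d^2(f)+\frac{\|g\|_{\tw}^2}{m}.
\]
Condition \eqref{eq:criterion} says that $4/m\le\varepsilon(S)$. The middle term of \eqref{eq:split} is therefore at most $4\kappa(\V R)d^2(f)+\varepsilon(S)\|g\|_{\tw}^2/\lambda$, which proves \eqref{eq:main}.
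\end{proof}

The theorem in the introduction follows from Theorem \ref{thm:stability} with $\delta=\frac12$ and Theorem \ref{thm:accuracy}, since $c(-\frac12)>c(\frac12)=0.108\ldots>\frac1{10}$.

\subsection{Unbounded domains}

On an unbounded conic domain, the algorithm of \cite{NJZ} samples from a dilated weighted equilibrium density. This is another choice of $\mu$ in Section \ref{sec:setup}. With $w$ normalized to have integral one, Theorems \ref{thm:stability} and \ref{thm:accuracy} apply as they stand. They give \cite[Theorem 5.3]{NJZ} with the corrected constant $c(\delta)$, and \cite[Theorem 5.4]{NJZ} under its implicit hypothesis $|f|\le L$.

\section{An example}\label{sec:example}

We show that the second assertion of Theorem \ref{thm:stability} becomes false with $\gamma=c(-\delta)$, even when $\mu$ is the equilibrium measure. So the change of constant described in Section \ref{sec:background} is not a loss caused by our method.

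Let $D\subset\R^3$ be the union of the six closed balls of radius $\frac1{10}$ centered at $\pm e_1,\pm e_2,\pm e_3$. Let $w$ be uniform on $D$, and let $P$ be spanned by the three coordinate functions. Signed permutations of the coordinates preserve $D$, and hence preserve both $w$ and the equilibrium measure $\mu$. We may therefore take $\V\phi(z)$ to be a constant multiple of $z$, and
\[
  \V R=3\int_D\frac{zz^T}{|z|^2}\,d\mu(z)=\V I .
\]
The two balls centered at $\pm e_1$ have total mass $\frac13$, and on them $(e_1^Tz)^2/|z|^2\ge0.99$.

Take $S=3n$ and $\delta=0.95$. If exactly $2n$ samples fall in these two balls, then $(\V G)_{1,1}\ge1.98$. Hence
\[
  \Pr\big[\|\V G-\V R\|>\delta\|\V R\|\big]\ge\binom{3n}{n}\Big(\frac13\Big)^{2n}\Big(\frac23\Big)^{n}
  =2^{-n}\binom{3n}{n}\Big(\frac13\Big)^{n}\Big(\frac23\Big)^{2n}\ge\frac{2^{-n}}{3n+1},
\]
because $n$ is the most likely value of a binomial variable with parameters $3n$ and $\frac13$.

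Here $m=n$, so for large $n$ there is an $r>0$ that gives equality in \eqref{eq:criterion} with $\gamma=c(-\delta)$. For this $r$ we have $2S^{-r}=6n\,e^{-n\,c(-\delta)}$. Since $c(-0.95)>0.8>\log2$, this is smaller than $2^{-n}/(3n+1)$ for all large $n$.

\section{Conclusion}

The stability and accuracy of the CLS algorithm follow from the inequality $F''\le F'$, Markov's inequality, and a variance computation. Lemma \ref{lem:rankone} and the proof of \eqref{eq:tails} use only independence and \eqref{eq:u}, so they can equally replace the matrix Chernoff inequality in \cite{CDL,CM}. The equilibrium measure enters the bounds only through $\V R$, $\tw$, and $d(f)$. Estimating these quantities is a separate problem, which we have not addressed.

\begin{thebibliography}{99}

\bibitem{Adcock} B.~Adcock, \emph{Optimal sampling for least-squares approximation}, arXiv:2409.02342.

\bibitem{AW} R.~Ahlswede and A.~Winter, \emph{Strong converse for identification via quantum channels}, IEEE Trans. Inform. Theory \textbf{48} (2002), 569--579.

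\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math. \textbf{13} (2013), 819--834. Corrected version: arXiv:1111.4422 (2018).

\bibitem{CM} A.~Cohen and G.~Migliorati, \emph{Optimal weighted least-squares methods}, SMAI J. Comput. Math. \textbf{3} (2017), 181--203.

\bibitem{DLS} F.~J. Dyson, E.~H. Lieb, and B.~Simon, \emph{Phase transitions in quantum spin systems with isotropic and nonisotropic interactions}, J. Stat. Phys. \textbf{18} (1978), 335--383.

\bibitem{FT} P.~J. Forrester and C.~J. Thompson, \emph{The Golden--Thompson inequality: historical aspects and random matrix applications}, arXiv:1408.2008.

\bibitem{MJCFT} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp, \emph{Matrix concentration inequalities via the method of exchangeable pairs}, Ann. Probab. \textbf{42} (2014), 906--945.

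\bibitem{NJZ} A.~Narayan, J.~D. Jakeman, and T.~Zhou, \emph{A Christoffel function weighted least squares algorithm for collocation approximations}, Math. Comp. \textbf{86} (2017), 1913--1947. Statements and numbering refer to arXiv:1412.4305.

\bibitem{Nesterov} Yu.~Nesterov, \emph{Smoothing technique and its applications in semidefinite optimization}, Math. Program. \textbf{110} (2007), 245--259.

\bibitem{Tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012), 389--434.

\end{thebibliography}

\end{document}
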